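\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bs}{\mathbb{S}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\mt}{m,\tau}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\mathrm{TV}}

\title{Effective Width Collapse in ReLU Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider wide two-layer ReLU networks trained by noisy stochastic gradient descent with weight decay. Liang, Jacobs and Mont\'ufar proved that every zero-noise limit of the mean-field predictor is piecewise affine with at most $2\cp-1$ kink hyperplanes, where $\cp$ counts the linear dichotomies of the inputs. We give a short proof of this theorem that uses no derivative of the predictor. By Jensen's inequality, the stationary measure nearly minimizes its own potential. The limiting potential is homogeneous of degree two, so its minimum is zero, and an elementary count shows that it vanishes on at most $2\cp-1$ rays. The same argument gives the accompanying theorems on alignment and non-redundancy of the neurons. It needs weaker hypotheses, improves the Lipschitz bound, and covers vanishing weight decay, where the limit is an interpolant of minimal total variation norm.
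\end{abstract}

\section{Introduction}

A wide neural network can fit a finite data set in many ways, and the training algorithm decides which fit is returned. For two-layer networks in the mean-field scaling, this \emph{implicit bias} has an exact description when the algorithm is noisy stochastic gradient descent (SGD) with weight decay. The distribution of the neurons tends to a Gibbs measure whose potential depends on the residuals of that same measure \citep{mei2018mean}.

For ReLU neurons, the function represented by this measure becomes piecewise affine as the noise is removed. \citet{shevchenko2022mean} proved this for one input variable. \citet{liang2026implicit} proved it in every dimension, and showed that the neurons gather on finitely many rays. Both proofs estimate the second derivative of the predictor at positive temperature and then follow the set of inputs where the estimate fails. The conclusion concerns only the limit, which suggests a question: \emph{can the collapse be read directly from the limiting potential?}

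\paragraph{Main Contributions}
We show that it can. The proof consists of one application of Jensen's inequality, weak compactness of measures on a sphere, and a counting lemma.
\begin{itemize}
\item Theorem~\ref{thm:pwl} contains the main theorem of \citet[Theorem~4]{liang2026implicit}, with the same bound $2\cp-1$. Our Lipschitz bound is smaller by a factor of at least eight and has no term depending on the dimension.
\item Theorems~\ref{thm:feature} and~\ref{thm:nonredun} contain their alignment and non-redundancy results (Theorems~5 and~6 there). Weak convergence of the stationary measures replaces convergence in the $2$-Wasserstein distance.
\item All three theorems allow the weight decay to tend to zero, which that paper excludes. Corollary~\ref{cor:tv} identifies the limit as a solution of a total variation problem.
\end{itemize}
We use no lemma from the two papers above. From mean-field theory we take only the equation satisfied by the stationary measure.

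\paragraph{Organization}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} fixes the model. The results are stated in Section~\ref{sec:main}, compared with the literature in Section~\ref{sec:discussion}, and proved in Section~\ref{sec:proof}. Appendix~\ref{app:relu} proves two routine facts about the truncated neurons.

\section{Related Work}\label{sec:related}

\paragraph{Sparsity from Noisy Training}
The closest work is \citet{liang2026implicit}, whose theorems we reprove; we know of no other proof of them. The truncated neurons and the second-derivative method come from \citet{shevchenko2022mean}, whose univariate result also allows vanishing weight decay. \citet{shang2026geometry} study low-temperature concentration in a different setting, with a compact parameter space and Gaussian index models.

\paragraph{Sparsity from Convex Problems}
The training inputs cut parameter space into sectors on which all activations are linear \citep{maennel2018gradient}. \citet{dedios2020sparsity} combined this with strict convexity of the Euclidean ball to show that networks of minimal total variation norm are finite. \citet{delgrande2026dual} obtained finiteness from the points where a piecewise linear dual certificate has absolute value one. Our Lemma~\ref{lem:count} condenses these known ideas. Its part~(i) corresponds to Lemma~3.7 of \citet{delgrande2026dual}, and the double counting that gives exactly $2\cp-1$ is adapted from \citet{liang2026implicit}.

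\paragraph{Gibbs Measures and Homogeneity}
The two analytic tools are standard. Bounding the mean energy of a Gibbs measure by comparison with a Gaussian is familiar from the analysis of Langevin algorithms \citep[e.g.,][]{raginsky2017nonconvex}. Projecting a measure on $2$-homogeneous neurons to the sphere appears in \citet{chizat2018global}, and \citet{wojtowytsch2020convergence} uses this projection to gain compactness. Our contribution is to observe that these tools produce a dual certificate directly from the stationary equation.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d,M\ge1$ and the data $\{(x_j,y_j)\}_{j=1}^M\subset\br^d\times\br$ have distinct inputs. Put $\cx=\{x_j\}_{j=1}^M$, $y=(y_j)_{j=1}^M$ and $\bar x=(x,1)$. A neuron has parameter $\theta=(a,z)\in\br^{d+2}$ with $z=(w,b)$. The ReLU neuron is $\sigma(x,\theta)=a(\bar x^\top z)_+$. It is \emph{$2$-homogeneous}: $\sigma(x,t\theta)=t^2\sigma(x,\theta)$ for $t\ge0$.

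\subsection{The Stationary Measure of the Mean-Field Dynamics}

Let $\varsigma(x,\theta)$ be a bounded neuron that is $C^4$ in $\theta$ with bounded derivatives. Fix a weight decay $\lambda>0$ and an inverse temperature $\beta\ge1$. By \citet{mei2018mean}, the stationary measure of the mean-field limit of noisy SGD is the unique minimizer of
\[
\frac1{2M}\sum_{j=1}^M\Big(\int\varsigma(x_j,\theta)\,d\rho-y_j\Big)^2+\frac\lambda2\int\|\theta\|^2\,d\rho+\frac1\beta\int\rho\log\rho\,d\theta
\]
among probability densities with finite second moment. It satisfies the \emph{Boltzmann fixed point condition} (their Lemma~10.3), which we write as
\begin{equation}\label{eq:boltz}
\begin{gathered}
\rho(\theta)=\frac1Z\exp\Big\{-\beta\lambda\Big(\frac12\|\theta\|^2-\sum_{j=1}^M p_j\,\varsigma(x_j,\theta)\Big)\Big\},\\
p_j=\frac{y_j-h(x_j)}{\lambda M},\qquad h(x)=\int\varsigma(x,\theta)\,d\rho .
\end{gathered}
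\end{equation}
Here $Z$ is the normalizing constant and $h$ is the learned predictor. Our proofs apply to any solution of~\eqref{eq:boltz}.

\subsection{Truncated and Smoothed Neurons}

Since $\sigma$ is neither bounded nor smooth, \citet{liang2026implicit} use
\[
\sigma^{\mt}(x,\theta)=a^{\mt}\,(x^\top w^{\mt}+b)_+^{\mt},
\]
where $v\mapsto v^{\mt}$ is a smooth truncation of the identity and $u\mapsto(u)_+^{\mt}$ is a smooth truncation of $S_\tau(u)=\tau^{-1}\log(1+e^{\tau u})$. We take $m,\tau\ge1$ and need only the following properties.
\begin{enumerate}
\item[(N1)] $\|v^{\mt}\|\le\min\{\|v\|,m\}$, and $v^{\mt}=v$ if $\|v\|<m-1/\tau$.
\item[(N2)] The map $(\cdot)_+^{\mt}$ is $1$-Lipschitz, $|(u)_+^{\mt}|\le2m^2$, and $(u)_+^{\mt}=S_\tau(u)$ if $S_\tau(u)<m^2$.
\item[(N3)] Both truncations converge pointwise as $\tau\to\infty$.
\end{enumerate}
These belong to the definition in their Appendix~A. (The bound $\|v^{\mt}\|\le\|v\|$ holds because their map is odd and $1$-Lipschitz.)

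Let $T^{\mt}\theta=(a^{\mt},w^{\mt},b)$. By (N2) and (N3), $T^{\mt}$ and $\sigma^{\mt}$ have pointwise limits $T^{m,\infty}$ and $\sigma^{m,\infty}$. Up to a small error, a truncated neuron is a ReLU neuron with a smaller parameter.

\begin{lemma}[Truncation Error]\label{lem:approx}
For $m\ge1$, $\tau\in[1,\infty]$ and all $x,\theta$,
\[
|\sigma^{\mt}(x,\theta)-\sigma(x,T^{\mt}\theta)|\le\Big(\frac1\tau+\frac{6\|\bar x\|^2}{m}\Big)(1+\|\theta\|^2).
\]
\end{lemma}

Write $\rho^\ast_{\beta,\lambda,\mt}$ and $h^\ast_{\beta,\lambda,\mt}$ for the stationary density and the predictor of the neuron $\sigma^{\mt}$.

\begin{lemma}[Removing the Smoothing]\label{lem:tau}
As $\tau\to\infty$, $\rho^\ast_{\beta,\lambda,\mt}$ and $h^\ast_{\beta,\lambda,\mt}$ converge pointwise. Their limits $\rho^\ast_{\beta,\lambda,m,\infty}$ and $h^\ast_{\beta,\lambda,m,\infty}$ satisfy~\eqref{eq:boltz} with $\varsigma=\sigma^{m,\infty}$.
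\end{lemma}

Both lemmas are proved in Appendix~\ref{app:relu}. The second lets us treat $\tau=\infty$ like any other value. We work along sequences of the following kind.

\begin{assumption}\label{assum}
The parameters $\beta_n,m_n\ge1$, $\lambda_n>0$ and $\tau_n\in[1,\infty]$ satisfy
\[
\beta_n\lambda_n\to\infty,\qquad m_n\to\infty,\qquad\tau_n\to\infty,\qquad\lambda_n\to\bar\lambda\in[0,\infty).
\]
\end{assumption}

We abbreviate the corresponding objects to $\sigma_n,T_n,\rho_n,h_n$. The sequences of \citet{liang2026implicit} have $\tau_n=\infty$, $\bar\lambda>0$ and $\beta_n,m_n\to\infty$, so they satisfy Assumption~\ref{assum}.

\section{Main Results}\label{sec:main}

\subsection{Piecewise Affine Limits}

The \emph{activation pattern} of $z\in\br^{d+1}$ is $A_z=(\sgn(\bar x_j^\top z))_{j=1}^M\in\{-1,0,1\}^M$. An activation pattern is \emph{binary} if it has no zero entry. Let $\cp(\cx)$ be the number of unordered partitions of $\cx$ into two sets, one possibly empty, that an affine hyperplane separates strictly. Each such dichotomy corresponds to two opposite binary patterns, so there are exactly $2\cp(\cx)$ binary patterns.

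\begin{theorem}[The Limit Is a Finite Network]\label{thm:pwl}
Under Assumption~\ref{assum}, $(h_n)$ has a pointwise convergent subsequence. If $h_n\to h^\ast$ pointwise, then there are distinct unit vectors $z_k=(w_k,b_k)$ and real numbers $c_k$ such that
\begin{equation}\label{eq:finite}
h^\ast(x)=\sum_{k=1}^Kc_k(x^\top w_k+b_k)_+\quad\text{for all }x\in\br^d,\qquad K\le2\cp(\cx)-1 .
\end{equation}
In particular, $h^\ast$ is Lipschitz, and it is affine on each connected component of the complement of the hyperplanes $\{x\colon x^\top w_k+b_k=0\}$ with $w_k\ne0$. If $\bar\lambda>0$, then
\begin{equation}\label{eq:lip}
\|h^\ast\|_{\operatorname{Lip}}\le\sum_{k=1}^K|c_k|\le\frac1{4\bar\lambda M}\sum_{j=1}^My_j^2 .
\end{equation}
\end{theorem}

The bound of \citet{liang2026implicit} is $2(d+2)+\frac2{\bar\lambda M}\sum_jy_j^2$, which follows from~\eqref{eq:lip}.

\subsection{Alignment of the Neurons}

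The same directions describe the limiting parameters.

\begin{theorem}[Collapse onto Rays]\label{thm:feature}
Suppose in addition that $\rho_n$ converges weakly to a probability measure $\rho^\ast$. The vectors in Theorem~\ref{thm:pwl} can be chosen so that, for some signs $s_k\in\{\pm1\}$,
\[
\supp(\rho^\ast)\subset\{0\}\cup\bigcup_{k=1}^K\{t(s_k,z_k)\colon t>0\}.
\]
Hence the marginal of $(w,b)$ is supported on the origin and the rays through $z_1,\dots,z_K$.
\end{theorem}

\subsection{Non-Redundancy of the Directions}

Write $A'\preceq A$ if $A(j)\in\{0,A'(j)\}$ for every $j$.

\begin{theorem}[Non-Redundancy]\label{thm:nonredun}
The vectors in Theorems~\ref{thm:pwl} and~\ref{thm:feature} can be chosen so that their patterns $A_k=A_{z_k}$ also have the following properties.
\begin{enumerate}
\item[(i)] If $A_k\preceq A_l$, then $k=l$.
\item[(ii)] Each $A_k$ has an entry equal to $1$.
\item[(iii)] For each binary pattern $\hat A$, at most two indices $k$ satisfy $\hat A\preceq A_k$. If there are two, then neither of their patterns is binary.
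\end{enumerate}
\end{theorem}

\subsection{A Variational Description}

For a finite signed measure $\nu$ on $\bs^d$, let $h_\nu(x)=\int(\bar x^\top z)_+\,d\nu(z)$.

\begin{corollary}\label{cor:tv}
The representation~\eqref{eq:finite} can be chosen so that $\nu^\ast=\sum_kc_k\delta_{z_k}$ also has the following property. If $\bar\lambda>0$, it minimizes $\frac1{2M}\sum_j(h_\nu(x_j)-y_j)^2+\bar\lambda\|\nu\|_{\TV}$. If $\bar\lambda=0$, it minimizes $\|\nu\|_{\TV}$ subject to $h_\nu(x_j)=y_j$ for all $j$.
\end{corollary}

When the relevant problem has a unique minimizer, it follows that the whole sequence $(h_n)$ converges pointwise.

\section{Discussion of the Main Results}\label{sec:discussion}

\paragraph{The Role of Weight Decay}
Once the residuals are divided by $\lambda$, the inverse temperature in~\eqref{eq:boltz} is $\beta\lambda$. This product is what has to diverge. The rescaled residuals remain bounded even if $\lambda_n\to0$, so that case needs no separate argument.

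\paragraph{Comparison with \citet{liang2026implicit}}
Their proof of the piecewise affine theorem goes through three propositions and five technical lemmas. It computes the Hessian of the predictor as $\tau\to\infty$ and bounds it by Gaussian integrals over sectors. It then shows that an exceptional set of directions shrinks to finitely many points. This takes upper and lower estimates of the partition function, an explicit interpolating network, a count of connected components, and a truncation level $m$ exponentially large in $\beta$. Alignment requires a further integral estimate.

Here the single inequality~\eqref{eq:gibbs} takes the place of these estimates, and no relation between $m$ and $\beta$ is needed. For $\bar\lambda>0$, our set $\Omega$ below is their limiting cluster set. We know that $|g(z)|\le\|z\|$ before we begin to count, so we count points from the start. Their method also yields $C^2$ regularity and Hessian bounds at positive temperature. Those intermediate results are not part of the three theorems, and we do not recover them.

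\paragraph{Comparison with \citet{dedios2020sparsity} and \citet{delgrande2026dual}}
Another possible route is to prove that the free energies converge variationally to a total variation problem and then quote one of these papers. This would require recovery sequences as well as the quoted sparsity theorem, and the count would still have to be sharpened to $2\cp-1$. We need neither recovery sequences nor a duality theorem. Optimality is a consequence of our proof, and is not used in it.

\section{Proof of the Main Results}\label{sec:proof}

Section~\ref{sec:gibbs} bounds the mean of the potential, Section~\ref{sec:limit} passes to the limit, and Section~\ref{sec:count} counts the surviving directions. Section~\ref{sec:finish} deduces the theorems.

Let $\gamma_n=\beta_n\lambda_n$ and $E_n=\int\|\theta\|^2d\rho_n$. By~\eqref{eq:boltz}, $\rho_n=Z_n^{-1}e^{-\gamma_n\Phi_n}$, where
\[
\Phi_n(\theta)=\frac12\|\theta\|^2-\sum_jp_{n,j}\,\sigma_n(x_j,\theta),\qquad p_{n,j}=\frac{y_j-h_n(x_j)}{\lambda_nM}.
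\]
Each $\sigma_n$ is bounded, so $E_n<\infty$. By (N1), $\|T_n\theta\|\le\|\theta\|$ for all $\theta$, and $T_n\theta=\theta$ for $\|\theta\|<m_n-1$. Lemma~\ref{lem:approx} therefore shows that $\sigma_n(x,\cdot)\to\sigma(x,\cdot)$ locally uniformly for each $x$. For $q\in\br^M$, put
\[
g_q(z)=\sum_jq_j(\bar x_j^\top z)_+ .
\]

\subsection{A Bound on the Mean Potential}\label{sec:gibbs}

Let $B_n(\theta_0)$ be the ball of volume $1/\gamma_n$ centered at $\theta_0$. Its radius tends to zero.

\begin{lemma}\label{lem:gibbs}
For every $\theta_0\in\br^{d+2}$,
\begin{equation}\label{eq:gibbs}
\int\Phi_n\,d\rho_n\le\sup_{B_n(\theta_0)}\Phi_n+\frac{\pi E_n+\log\gamma_n}{\gamma_n}.
\end{equation}
Moreover, the sequences $(p_n)$ and $(E_n)$ are bounded.
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
1=\int e^{-\pi\|\theta\|^2}d\theta=Z_n\int e^{\gamma_n\Phi_n-\pi\|\theta\|^2}d\rho_n\ge Z_n\exp\Big(\gamma_n\int\Phi_n\,d\rho_n-\pi E_n\Big).
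\]
Insert $Z_n\ge\gamma_n^{-1}\exp(-\gamma_n\sup_{B_n(\theta_0)}\Phi_n)$ and take logarithms to get~\eqref{eq:gibbs}.

Since $h_n(x_j)=y_j-\lambda_nMp_{n,j}$, we have
\begin{equation}\label{eq:mean}
\int\Phi_n\,d\rho_n=\frac{E_n}2-\sum_jp_{n,j}h_n(x_j)\ge\frac{E_n}2-p_n^\top y .
\end{equation}
Hence, as soon as $\gamma_n\ge4\pi$,
\begin{equation}\label{eq:bound}
0\le\frac{E_n}4\le p_n^\top y+\sup_{B_n(\theta_0)}\Phi_n+1 .
\end{equation}
Suppose that $\|p_n\|\to\infty$ and $p_n/\|p_n\|\to q$ along a subsequence. Dividing~\eqref{eq:bound} by $\|p_n\|$ and taking the limit gives $a\,g_q(z)\le q^\top y$ for every $\theta_0=(a,z)$. As $a\in\br$ is arbitrary, $g_q\equiv0$. Choose $w$ for which the numbers $x_j^\top w$ are distinct. The slope of $b\mapsto g_q(w,b)$ jumps by $q_j$ at $b=-x_j^\top w$. Thus $q=0$, contradicting $\|q\|=1$. So $(p_n)$ is bounded, and~\eqref{eq:bound} with $\theta_0=0$ then bounds $(E_n)$.
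\end{proof}

\subsection{The Limit on the Sphere}\label{sec:limit}

Push $\rho_n$ forward by $T_n$, weight the result by $\|\theta\|^2$, and project it radially to $\bs^{d+1}$. This gives a nonnegative measure $\mu_n$ of mass at most $E_n$ such that
\begin{equation}\label{eq:proj}
\int_{\bs^{d+1}}f\,d\mu_n=\int f(T_n\theta)\,d\rho_n\qquad\text{for every continuous $2$-homogeneous }f .
\end{equation}
By Lemma~\ref{lem:gibbs} and compactness of the sphere, we may pass to a subsequence along which $p_n\to p$ and $\mu_n\to\mu$ weakly. This does not alter any limit assumed in the theorems. Lemma~\ref{lem:approx}, the bound on $E_n$ and~\eqref{eq:proj} give
\begin{equation}\label{eq:hlimit}
h_n(x)\to h^\ast(x)=\int_{\bs^{d+1}}\sigma(x,\theta)\,d\mu\qquad\text{for every }x\in\br^d .
\end{equation}
With $g=g_p$, the potentials $\Phi_n$ converge locally uniformly to the $2$-homogeneous function
\begin{equation}\label{eq:square}
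\Phi(a,z)=\frac12\|\theta\|^2-a\,g(z)=\frac12\big(a-g(z)\big)^2+\frac12\big(\|z\|^2-g(z)^2\big).
\end{equation}
Define $\Omega=\{z\in\bs^d\colon|g(z)|=1\}$.

\begin{proposition}[The Limiting Potential]\label{prop:limit}
We have $\Phi\ge0$ and $\int\Phi\,d\mu=0$. Moreover, $|g(z)|\le\|z\|$ for all $z$, and
\begin{equation}\label{eq:zeros}
\{\Phi=0\}=\{0\}\cup\{t(g(z),z)\colon t>0,\ z\in\Omega\}.
\end{equation}
\end{proposition}

\begin{proof}
We use in turn~\eqref{eq:hlimit}, the bound $\mu_n(\bs^{d+1})\le E_n$ with the equality in~\eqref{eq:mean}, and~\eqref{eq:gibbs}. For every $\theta_0$ they give
\[
\int\Phi\,d\mu=\frac12\mu(\bs^{d+1})-\sum_jp_jh^\ast(x_j)\le\liminf_{n\to\infty}\int\Phi_n\,d\rho_n\le\Phi(\theta_0).
\]
So $\Phi$ is bounded below. Being $2$-homogeneous, it is nonnegative. The choice $\theta_0=0$ now gives $\int\Phi\,d\mu=0$. Taking $a=g(z)$ in~\eqref{eq:square} shows that $|g(z)|\le\|z\|$. Both terms on the right of~\eqref{eq:square} are therefore nonnegative, and they vanish together exactly on the set in~\eqref{eq:zeros}.
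\end{proof}

\subsection{Counting the Directions}\label{sec:count}

For a pattern $A$, let $O_A$ be the convex cone $\{z\colon A\preceq A_z\}$. The next lemma uses only the form of $g$ and the bound $|g(z)|\le\|z\|$.

\begin{lemma}\label{lem:count}
The set $\Omega$ has the following properties.
\begin{enumerate}
\item[(i)] If $u,v\in\Omega$ and $A_u\preceq A_v$, then $u=v$.
\item[(ii)] If $u\in\Omega$, then $A_u$ has an entry equal to $1$.
\item[(iii)] If $\hat A$ is binary, then $\Omega\cap O_{\hat A}$ has at most two points. If it has two, then neither has a binary pattern.
\item[(iv)] $|\Omega|\le2\cp(\cx)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) holds because $g(u)\ne0$. On $O_A$, the function $g$ agrees with the linear map $z\mapsto\sum_{j\colon A(j)=1}p_j\bar x_j^\top z$. So if $u,v\in\Omega\cap O_A$ and $u+tv\in O_A$, then $(g(u)+tg(v))^2\le\|u+tv\|^2$. Expanding both sides,
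\begin{equation}\label{eq:pair}
t\,g(u)g(v)\le t\,u^\top v .
\end{equation}

(i) Take $A=A_u$. Since $\bar x_j^\top v=0$ whenever $\bar x_j^\top u=0$, the vector $u+tv$ has pattern $A_u$ for small $t$ of either sign. By~\eqref{eq:pair}, $u^\top v=g(u)g(v)=\pm1$, so $v=\pm u$. Part (ii) rules out $A_u\preceq A_{-u}$, so $v=u$.

(iii) If $u,v\in\Omega\cap O_{\hat A}$ and $g(u)=g(v)$, then~\eqref{eq:pair} with $t=1$ gives $u^\top v\ge1$, so $u=v$. As $g$ takes only the values $\pm1$ on $\Omega$, there are at most two points. If one of them has a binary pattern, that pattern is $\hat A$, and by (i) there is no other point.

(iv) For $u\in\Omega$ and $s\in\{\pm1\}$, let $A_u^s$ be $A_u$ with every zero replaced by $s$. This is a binary pattern, realized by adding a small positive multiple of $s$ to the bias of $u$, and $u\in O_{A_u^s}$. The map $(u,s)\mapsto A_u^s$ takes each value $\hat A$ at most twice. This is clear if $\Omega\cap O_{\hat A}$ has at most one point. If it has two, each of them satisfies $A_u^{+1}\ne A_u^{-1}$ by (iii), and so contributes at most once. By (ii), the binary pattern $(-1,\dots,-1)$ is never a value. Hence $2|\Omega|\le2(2\cp(\cx)-1)$.
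\end{proof}

\subsection{Completing the Proofs}\label{sec:finish}

Write $\Omega=\{z_1,\dots,z_K\}$ and $s_k=g(z_k)\in\{\pm1\}$. By Lemma~\ref{lem:count}, $K\le2\cp(\cx)-1$. We use these vectors in all four statements.

\begin{proof}[Proof of Theorem~\ref{thm:pwl}]
A convergent subsequence was found in~\eqref{eq:hlimit}. By Proposition~\ref{prop:limit}, $\mu$ is carried by the zeros of $\Phi$ on $\bs^{d+1}$, which are the points $\theta_k=(s_k,z_k)/\sqrt2$. Thus~\eqref{eq:hlimit} is the representation~\eqref{eq:finite}, with $c_k=s_k\mu(\{\theta_k\})/2$. Its $k$th term is $|c_k|$-Lipschitz, and is affine on any connected set where $\bar x^\top z_k$ does not vanish. Furthermore,
\begin{equation}\label{eq:slack}
\sum_k|c_k|=\sum_kc_k\,g(z_k)=\sum_jp_jh^\ast(x_j),\qquad y_j-h^\ast(x_j)=\bar\lambda Mp_j .
\end{equation}
If $\bar\lambda>0$, the inequality $(y_j-t)t\le y_j^2/4$ with $t=h^\ast(x_j)$ gives~\eqref{eq:lip}.
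\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:feature} and~\ref{thm:nonredun}]
Let $\chi\colon\br^{d+2}\to[0,1]$ be continuous with compact support. For large $n$, $T_n$ is the identity on that support, so $0\le\chi\Phi\le\Phi\circ T_n$ everywhere. By~\eqref{eq:proj},
\[
0\le\int\chi\Phi\,d\rho^\ast=\lim_{n\to\infty}\int\chi\Phi\,d\rho_n\le\lim_{n\to\infty}\int\Phi\,d\mu_n=\int\Phi\,d\mu=0 .
\]
Hence $\rho^\ast$ is supported on the closed set~\eqref{eq:zeros}, which is Theorem~\ref{thm:feature}. Theorem~\ref{thm:nonredun} is Lemma~\ref{lem:count}(i)--(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Every $\nu$ satisfies $\sum_jp_jh_\nu(x_j)=\int g\,d\nu\le\|\nu\|_{\TV}$, and~\eqref{eq:slack} gives equality for $\nu^\ast$. Therefore
\[
\|\nu\|_{\TV}-\|\nu^\ast\|_{\TV}\ge D:=\sum_jp_j\big(h_\nu(x_j)-h^\ast(x_j)\big).
\]
If $\bar\lambda=0$, then $h^\ast$ interpolates by~\eqref{eq:slack}, and $D=0$ for every interpolating $\nu$. If $\bar\lambda>0$, convexity and~\eqref{eq:slack} show that the squared-error term at $\nu$, minus that at $\nu^\ast$, is at least $-\bar\lambda D$. Adding $\bar\lambda$ times the displayed inequality proves the claim.
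\end{proof}

\section{Conclusion}

Effective width collapse follows from three facts. A Gibbs measure at low temperature nearly minimizes its potential. A $2$-homogeneous potential that is bounded below has minimum zero. For ReLU neurons and finitely many inputs, such a potential vanishes on at most $2\cp(\cx)-1$ rays.

\paragraph{Limitations}
The proof uses compactness and gives no rate of convergence. Like the original theorem, it concerns stationary measures, so the limits in width and training time are taken before the noise and the truncation are removed.

\paragraph{Future Work}
If the problem in Corollary~\ref{cor:tv} has several minimizers, our argument does not say which one is selected, or whether the whole sequence converges. Deciding this should involve the lower-order entropy terms that~\eqref{eq:gibbs} discards.

\appendix

\section{Proofs of Lemmas~\ref{lem:approx} and~\ref{lem:tau}}\label{app:relu}

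\begin{proof}[Proof of Lemma~\ref{lem:approx}]
It suffices to treat $\tau<\infty$ and then take the limit. Let $u=x^\top w^{\mt}+b$ and $S=S_\tau(u)$. We have $0\le S-(u)_+\le1/\tau$, so $S\le\|\bar x\|\|\theta\|+1$ and $S^2\le2\|\bar x\|^2(1+\|\theta\|^2)$. By (N2), $|(u)_+^{\mt}-S|$ is zero if $S<m^2$, and is at most $2m^2+S\le3S^2/m^2$ otherwise. Since $|a^{\mt}|\le\min\{\|\theta\|,m\}$,
\[
|a^{\mt}|\,\big|(u)_+^{\mt}-(u)_+\big|\le\frac{\|\theta\|}\tau+\frac{3S^2}m\le\Big(\frac1\tau+\frac{6\|\bar x\|^2}m\Big)(1+\|\theta\|^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
As $|\sigma^{\mt}|\le2m^3$, the vectors $p^\tau$ in~\eqref{eq:boltz} are bounded. The unnormalized densities are then at most $Ce^{-\beta\lambda\|\theta\|^2/2}$, with $C$ independent of $\tau$. Suppose $p^\tau\to p$ along a sequence $\tau\to\infty$. By dominated convergence, the normalizing constants, densities and predictors converge along this sequence, and the limit $(\rho,h,p)$ solves~\eqref{eq:boltz} with $\varsigma=\sigma^{m,\infty}$.

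It remains to show that $p$ does not depend on the sequence. We use the usual uniqueness argument for the fixed point \citep[cf.][Section~10.1]{mei2018mean}. If $(\rho',h',p')$ is another solution, then
\[
0\le\int(\rho-\rho')\log\frac\rho{\rho'}\,d\theta=\beta\lambda\sum_j(p_j-p_j')\big(h(x_j)-h'(x_j)\big)=-\beta\lambda^2M\|p-p'\|^2 .
\]
So $p=p'$. Thus $p^\tau$ converges as $\tau\to\infty$, and the preceding paragraph applies to every sequence.
\end{proof}

\end{document}
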